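# Noise Filtering by the Local Mesh in Radial Kernel Regression: The Critical Complexity for Uniform Data in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** The regression algorithm of Navarro-González, Villacampa, Cortés-Molina and Ivorra computes Gaussian kernel averages at the nodes of a cubic mesh and interpolates them multilinearly. The kernel width and the mesh size both equal $1/c$, where $c$ is called the complexity. This work asks how much noise the interpolation itself removes. For $P$ independent uniform points in $[0,1]^d$, the fraction of the noise variance that reaches a prediction is shown to be $\tau(c_{\rm cr}/c)+o(1)$, where $\tau$ is explicit and $c_{\rm cr}$ has order $P^{1/d}\sqrt{\min(d,\ln P)}$. This holds uniformly in $c$ as $P$ and $d$ tend to infinity at any relative speed. On a growing range of complexities, the kernel average alone transmits asymptotically all the noise and its interpolant transmits none. No other non-negative, data-independent shape functions on the vertices of the same elements that reproduce affine functions do asymptotically better. Non-asymptotic exponential bounds are also proved. For regression functions that are Lipschitz in the normalised distance, when $d$ and $P^{1/d}$ tend to infinity and $c\ge 3P^{1/d}$, the model fits the noisy data with vanishing error, and it is consistent exactly when $c=o(\sqrt d\,P^{1/d})$.

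**Keywords:** radial kernels; local mesh support; shape functions; nearest neighbours; benign overfitting

## 1. Introduction

A basic problem in numerical modelling is to recover a relationship $y=f(x)$, with $x\in\Omega=[0,1]^d$, from measurements

$$y_k=f(X_k)+e_k,\qquad k=1,\dots,P. \tag{1}$$

Throughout this paper $d,P\ge2$, and the points $X_k$ are independent and uniform in $\Omega$. The errors are independent of each other and of the points, with mean zero and variance $\sigma^2>0$.

The method proposed in [1] divides $\Omega$ into $c^d$ cubic elements of edge $h=1/c$. At each node it averages the data with the Nadaraya–Watson weights

$$w_k(z)=\frac{\exp(-\|X_k-z\|^2/\omega^2)}{\sum_l\exp(-\|X_l-z\|^2/\omega^2)}, \tag{2}$$

taking $\omega=h$. The limiting case $\omega=0$ is the nearest neighbour rule. If $\zeta_r$ are the nodes and $N_r$ the multilinear shape functions, the estimate is

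$$\hat z(x)=\sum_kW_k(x)\,y_k,\qquad W_k(x)=\sum_rN_r(x)\,w_k(\zeta_r). \tag{3}$$

One evaluation of (3) requires $2^d$ kernel averages, although a single one, centred at $x$, would already be an estimate. Moreover, it is observed in [1] that the two estimates merge as $h\to0$, and that they then reproduce the noisy data. It is therefore natural to ask whether the mesh contributes anything once the kernel has stopped averaging, and up to which complexity.

The errors contribute $\sigma^2V$ to the mean integrated squared error of (3), where

$$V=E\int_\Omega\sum_kW_k(x)^2\,dx\in[1/P,1] \tag{4}$$

will be called the *noise factor*. Let

$$m=\min(d,\ln P),\qquad \Gamma=m\cdot\min(1,P^{2/d}/c^2). \tag{5}$$

The answer has three parts.

1. For all $P$, $d$ and $c$, and for every non-increasing radial kernel with well-defined weights, $V\le Ce^{-\Gamma/C}$ with an absolute constant $C$. For the weights (2) with $\omega\le h$ and $c\ge P^{1/d}$, the exponent has the right order (Theorem 1).
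2. For the weights (2) with $\omega\le h$, one has $V=\tau(c_{\rm cr}/c)+o(1)$ uniformly in $c$ as $m\to\infty$. Here $\tau$ is given in (6) and $c_{\rm cr}$ in Definition 4. Multilinear shape functions are asymptotically optimal among the admissible ones of Definition 3 (Theorem 2).
3. Suppose that $f$ is Lipschitz in the normalised distance and that $d,P^{1/d}\to\infty$. Then the algorithm of [1] overfits without losing consistency throughout the range $3P^{1/d}\le c\ll\sqrt d\,P^{1/d}$ (Theorem 3).

The reason is geometric. Below $c_{\rm cr}$, each vertex of an element may copy a single measurement, but different vertices copy different ones.

Section 2 reviews earlier work and introduces $\tau$. Section 3 contains the statements and proofs, and Section 4 discusses their scope.

## 2. Materials and Methods

### 2.1. Interpolated Estimators and Overfitting

Interpolating between nearby estimates is a known way to reduce variance. It occurs in frequency polygons [2], and Cheng and Peng [3] obtained gains for local linear regression that grow exponentially with the dimension. In those works each estimate already averages many observations. Multilinear weights are also known to maximise entropy among the linear interpolation weights on a cube [4]. That property concerns the weights of the nodes, whereas (4) concerns the weights of the observations.

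Estimators that fit noisy data can still predict well. Singular kernels achieve this in fixed dimension [5], and the role of the singularity is studied in [6]. Belkin, Hsu and Mitra [7] analysed linear interpolation on simplices whose vertices are the data. Its noise factor is asymptotically at most $2/(d+2)$. The estimator (3) has a bounded kernel and a fixed mesh. For $c=\lceil3P^{1/d}\rceil$ and $P\ge e^d$, its training error and its noise factor both turn out to be exponentially small in $d$.

Random perturbation of the query of a nearest neighbour classifier is studied in [8], in fixed dimension and as a source of error.

### 2.2. Nearest Neighbours and Extreme Values

Biroli and Mézard [9] studied kernel density estimators with $\ln P/d$ fixed. They found a bandwidth below which a few observations carry the kernel sum. The parameter $\beta$ of Definition 4 comes from their condition, applied to the cube. The transition found here takes place at a much smaller length.

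The closest geometric result is due to Gusakova, Kabluchko and Thäle [10]. They showed that fixed-dimensional sections of a suitably scaled stationary Poisson–Voronoi tessellation of $\mathbb R^d$ converge to a Gaussian–Voronoi tessellation as $d\to\infty$. That setting corresponds to very dense samples. Proposition 7 below is a two-point counterpart for finite samples in the cube, valid for every relative growth of $P$ and $d$.

The limiting function belongs to the extreme value model of Hüsler and Reiss [11]. Let $G$ and $G'$ be independent standard normal variables, with density $\varphi$ and distribution function $\Phi$. Put

$$\tau(s)=E\,\frac1{E[\max(1,e^{s(G'-G)})\mid G]}=E\,\frac1{\Phi(G)+e^{s^2/2-sG}\,\Phi(s-G)}. \tag{6}$$

By dominated convergence, $\tau$ is continuous, $\tau(0)=1$ and $\tau(\infty)=0$.

Dombry, Ribatet and Stoev [12, Example 6 and the corollary of Proposition 2] identify $x\mapsto\tau(\|x\|)$ as an extremal concurrence probability and show that it is positive semidefinite on every $\mathbb R^n$. By Schoenberg's theorem [13], it follows that $\tau(s)=\int e^{-rs^2}\mu(dr)$ for a probability measure $\mu$ on $[0,\infty)$. Hence $\tau$ is positive and decreasing, and it is a convex function of $s^2$.

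The proofs also use exponential tilting with a local limit theorem, in the manner of Bahadur and Ranga Rao [14], and an entropy argument of Russo and Zou [15].

## 3. Results

The letters $C$ and $\kappa$ denote positive absolute constants that may change from line to line, and $A\asymp B$ means $\kappa B\le A\le CB$. In arguments along a sequence, constants may depend on that sequence.

Write $S_z(x)=\|x-z\|^2$, and let $k(z)$ be the index of the sample point nearest to $z$. Put $\theta(t)=t/(1+t)$ and $\lambda=(P^{4/d}-1)^{1/2}$. Treating the cases $\ln P\le d$ and $\ln P>d$ separately gives

$$d\,\theta(\lambda)^2\asymp m,\qquad d\,\lambda\,\theta(\lambda)\asymp mP^{2/d}. \tag{7}$$

### 3.1. Radial Kernel Average at One Point

**Definition 1.** For $t>0$ and $z\in\Omega$, let $\nu=\nu_{t,z}$ be the probability measure on $\Omega$ with density proportional to $e^{-tS_z}$. Let $I=I(t,z)$ be its relative entropy with respect to Lebesgue measure, and put

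$$U=t(S_z-E_\nu S_z),\qquad D^2=\operatorname{Var}_\nu U,\qquad q=e^{-I}/D.$$

Then $dx=e^{U-I}d\nu$. Under $\nu$ the variables $Y_j=\sqrt{1+t}\,(x_j-z_j)$ are independent, and $U=\theta(t)\sum_j(Y_j^2-E_\nu Y_j^2)$. For a single coordinate with centre $a\in[0,1]$, the relative entropy is written $I(t,a)$ and the variance of the coordinate $v(t,a)$.

**Proposition 1.** *The density of $Y_j$ is log-concave and $\asymp e^{-y^2}$ on its support. The support contains an interval $J$ equal to $[0,\frac12]$ or $[-\frac12,0]$. Each moment of $Y_j$ is bounded and Lipschitz in $\ln t$, uniformly in $t$ and $z$. Moreover,*

$$t\,\partial_tI(t,z)=D^2\asymp d\,\theta(t)^2,\qquad \tfrac14\ln(1+\kappa t^2)\le I(t,a)\le\tfrac14\ln(1+Ct^2). \tag{8}$$

**Proof:** The support is an interval of length $\sqrt{1+t}$ containing $0$. On it, the density is proportional to $e^{-y^2}e^{y^2/(1+t)}$, and the last factor lies in $[1,e]$. This gives the claims on the density, the bounds on the moments, and $\operatorname{Var}Y_j\asymp\operatorname{Var}Y_j^2\asymp1$.

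Differentiation gives $t\,\partial_tI=D^2$ and

$$t\,\partial_tEY_j^n=\theta(t)\left(\tfrac n2EY_j^n-\operatorname{Cov}(Y_j^n,Y_j^2)\right),$$

which is bounded. Integrating the first identity in one dimension shows that $I(t,a)\asymp t^2$ for $t\le1$ and that $I(t,a)\ge\kappa$ for $t\ge1$. The density bound gives $I(t,a)=\frac12\ln(1+t)+O(1)$. These three estimates imply the last part of (8). □

**Proposition 2** (Local limit). *Let $d\to\infty$, with arbitrary $t$ and $z$. Let $L=\sum_j\alpha_j(Y_j-E_\nu Y_j)$ with $\max_j|\alpha_j|=O(d^{-1/2})$. Suppose that $\operatorname{Var}_\nu L\to s_0^2$ and $\operatorname{Cov}_\nu(L,U/D)\to\varrho$. For each real $\eta$ and all large $d$, the measure $A\mapsto E_\nu[e^{\eta L};U/D\in A]$ has a continuous density $g_\eta$, and*

$$g_\eta(u)\to e^{\eta^2s_0^2/2}\,\varphi(u-\eta\varrho)\quad\text{uniformly in }u.$$

**Proof:** The Fourier transform $E_\nu e^{\eta L+ipU/D}$ is a product of $d$ factors, and $D/\theta(t)\asymp\sqrt d$. For fixed $p$, expand each factor to second order, with error $O(d^{-3/2})$. The product then tends to $\exp(\eta^2s_0^2/2+ip\eta\varrho-p^2/2)$.

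To dominate it, reweight the law of $Y_j$ by $e^{\eta\alpha_jy}$ and normalise. The resulting density $\psi$ is log-concave, at most $C$, and at least $\kappa$ on $J$. Let $\chi(r)=\int e^{iry^2}\psi(y)\,dy$.

The integral of $e^{iry^2}$ over any interval is $O(|r|^{-1/2})$, and the superlevel sets of $\psi$ are intervals. Thus $|\chi(r)|\le C|r|^{-1/2}$. Also,

$$1-|\chi(r)|^2\ge\kappa\iint_{J^2}\left(1-\cos r(y^2-y'^2)\right)dy\,dy'\ge\kappa\min(1,r^2).$$

Together these give $|\chi(r)|\le(1+\kappa r^2)^{-1/4}$. For $d\ge4$ the transform is therefore bounded by $C(1+\kappa p^2/d)^{-d/4}\le C/(1+\kappa p^2/4)$. Fourier inversion and dominated convergence finish the proof. □

Take $L=0$. Since the sequence was arbitrary, there is an absolute $d_0$ such that, for $d\ge d_0$, one has $g_0\le1$ everywhere and $g_0\ge1/5$ on $[-1,1]$. Let $F(u)$ be the volume of $\{x\in\Omega:U(x)\le u\}$. Then $F'(u)=q\,e^ug_0(u/D)$. Hence, for $d\ge d_0$ and $D\ge1$,

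$$F'(u)\le q\,e^u,\qquad q/8\le F(0)\le q. \tag{9}$$

**Proposition 3.** *There are absolute constants $m_0$ and $C_1$ such that the following hold for $m\ge m_0$ and all $z\in\Omega$.*

*(i) For $1\le M\le e^{m/4}$ there is $t\asymp\lambda$ with $Pq=M$. For this $t$, $D^2\asymp m$ and (9) holds.*

*(ii) Let $R_b(z)=\sum_{k\ne k(z)}\exp\left(-b[S_z(X_k)-S_z(X_{k(z)})]\right)$. If $b\ge C_1\lambda$, then $ER_b(z)\le C\lambda/b$.*

**Proof:** (i) Define $t_1<t_2$ by $I(t_1,z)=\ln P-m/2$ and $I(t_2,z)=\ln P$. By (8), both are $\asymp\lambda$. By (7), $D^2\asymp m$ on $[t_1,t_2]$. For large $m$, therefore, $Pq=e^{m/2}/D\ge e^{m/4}$ at $t_1$ and $Pq=1/D\le1$ at $t_2$. The claim follows by continuity.

(ii) Use (i) with $M=1$. The function $U$ is convex, so $F$ is log-concave by the Brunn–Minkowski inequality. By (9), $(\ln F)'\le8$ on $[0,\infty)$. Using this for $u\ge0$, and (9) for $u<0$, gives

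$$PF'(u+r)\le(1+8PF(u))\,e^{8r}\qquad(r\ge0).$$

Choose $C_1$ so that $\gamma=b/t\ge16$. Then

$$\begin{aligned}ER_b(z)&=P(P-1)\int(1-F(u))^{P-2}\int_0^\infty e^{-\gamma r}F'(u+r)\,dr\,dF(u)\\&\le\frac{P-1}{\gamma-8}\int_0^1(1-p)^{P-2}(1+8Pp)\,dp=\frac9{\gamma-8}.\qquad\square\end{aligned}$$

For the weights (2), $1-w_{k(z)}(z)\le R_b(z)$ with $b=\omega^{-2}$. Thus, for $m\ge m_0$ and after enlarging $C$,

$$E[1-w_{k(z)}(z)]\le C\lambda\omega^2. \tag{10}$$

In particular, the kernel average of width $1/c$ *without* the mesh has a noise factor tending to $1$ whenever $m\to\infty$ and $c/\sqrt\lambda\to\infty$.

From now on, $w^b$ denotes the weights (2) with $\omega^{-2}=b$, and $H$ denotes Shannon entropy. The mean $\sum_kw^b_k(z)S_z(X_k)$ is non-increasing in $b$, because its derivative is minus a variance.

**Proposition 4.** *For $b=P^{2/d}$ and all $z\in\Omega$,*

$$E\sum_kw_k^b(z)S_z(X_k)\le4d/b,\qquad EH(w^b(z))\le5d.$$

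**Proof:** Let $Z_b=\sum_ke^{-bS_z(X_k)}$. Then

$$E\ln Z_b\le E\ln Z_{b/2}\le\ln\left(P(2\pi/b)^{d/2}\right)\le d.$$

For $r\le1$, the set $\{S_z\le dr^2\}$ contains $z+r(\Omega-z)$, whose volume is $r^d$. Comparison with the minimum of $P$ uniform variables on $[0,1]$, followed by Jensen's inequality, gives $E\min_kS_z(X_k)\le dP^{-2/d}$. Hence $E\ln Z_b\ge-d$.

Jensen's inequality also gives $\frac b2\sum_kw^b_kS_z(X_k)\le\ln(Z_{b/2}/Z_b)$, which proves the first bound. The second follows from $H(w^b)=b\sum_kw^b_kS_z(X_k)+\ln Z_b$. □

### 3.2. Noise Factor over the Mesh

**Definition 2.** Nodal weights, computed from the points $X_k$, are *monotone* if they are non-negative, add up to one, and satisfy $w_k(z)\ge w_l(z)$ whenever $S_z(X_k)<S_z(X_l)$.

**Definition 3.** Shape functions are *admissible* if they are measurable, non-negative and independent of the data, if $N_r(x)=0$ unless $\zeta_r$ is a vertex of the element containing $x$, and if $\sum_rN_r(x)=1$ and $\sum_rN_r(x)\zeta_r=x$.

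Multilinear shape functions are admissible. So are the piecewise linear ones on any triangulation of the elements that adds no vertices.

Let $\xi$ be uniform in $\Omega$ and independent of the data. Given $\xi$, draw two independent nodes $\zeta$ and $\zeta'$ with probabilities $N_r(\xi)$. Then

$$V=E\sum_kw_k(\zeta)\,w_k(\zeta'). \tag{11}$$

Write $\xi_j=\xi_j^-+hp_j$, where $\xi_j^-$ is the left end of the mesh interval containing $\xi_j$. Admissibility forces $\zeta_j$ to be the right end with conditional probability $p_j$. Consequently $\epsilon_j=(\zeta'_j-\zeta_j)/h$ is independent of $\xi_j^-$, and

$$\Pr(\epsilon_j=1)=\Pr(\epsilon_j=-1)=\tfrac16,\qquad E(\zeta_j-\xi_j)^2=h^2/6. \tag{12}$$

In the multilinear case, the triples $(\xi_j,\zeta_j,\zeta'_j)$ are also independent and identically distributed.

**Proposition 5** (Overlap of neighbourhoods). *Let $m\ge m_0$ and $1\le M\le e^{m/4}$. Let $z$ and $z'$ be vertices of one element that differ in $n$ coordinates. Choose $t$ and $t'$ for them by Proposition 3(i), and put $B=\{U\le0\}$ and $B'=\{U'\le0\}$. Then*

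$$P\cdot\operatorname{vol}(B\cap B')\le CM\exp\left(-\kappa n\min(1,h^2\lambda\theta(\lambda))\right).$$

**Proof:** Let $p$ and $p'$ be the densities of $\nu_{t,z}$ and $\nu_{t',z'}$, and put $A=\int\sqrt{pp'}$. Then $\sqrt{pp'}/A$ is the density of $\bar\nu=\nu_{\bar t,\bar z}$, where $\bar t=(t+t')/2$ and $\bar z=(tz+t'z')/(t+t')$.

The function $T=(U+U')/2$ differs from $\bar tS_{\bar z}$ by a constant. Its density under $\bar\nu$ is therefore at most $1/\bar D$. Since $dx=Ae^{T-(I+I')/2}d\bar\nu$,

$$\operatorname{vol}(B\cap B')\le\operatorname{vol}\{T\le0\}\le\frac{Ae^{-(I+I')/2}}{\bar D}=\frac{AM}P\cdot\frac{\sqrt{DD'}}{\bar D}\le\frac{CAM}P.$$

The number $A$ is a product of one-dimensional factors $A_j\le1$. If $z_j\ne z_j'$, then $2(1-A_j)=E_\nu(1-e^{Q(Y_j)})^2$. Here $Q$, half the logarithm of the ratio of the two marginal densities, is a polynomial of degree at most two, and

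$$Q'(0)^2=\frac{t'^2h^2}{1+t}\asymp h^2\lambda\theta(\lambda).$$

For such polynomials, $\sup_J|Q'|\le C\sup_J|Q|$. Hence $|Q|\ge\frac12\sup_J|Q|\ge\kappa|Q'(0)|$ on a subinterval of $J$ of length at least $\kappa$. The density of $Y_j$ is bounded below there, so $1-A_j\ge\kappa\min(1,Q'(0)^2)$. Multiplying over the $n$ coordinates proves the claim. □

The next inequality limits the amount of averaging that the mesh can produce. It holds for every configuration of points.

**Proposition 6.** *Fix $X_1,\dots,X_P\in\Omega$. Use multilinear shape functions and the weights (2), and let $0<b\le\omega^{-2}$. Then*

$$EH(W(\xi))\le2\,EH(w^b(\zeta))+dh^2\min(b,b^2).$$

**Proof:** Denote the two expected entropies by $\mathcal H$ and $\mathcal H_b$. Draw an index $K$ with probabilities $w_k(\zeta)$, so that its law given $\xi$ is $W(\xi)$. Put $T=E\langle\zeta-\xi,X_K\rangle$.

One has $-\ln w^b_k(z)=\Psi(z)-2b\langle z,X_k\rangle+b\|X_k\|^2$, where $\Psi$ is convex and does not depend on $k$. Since $E[\zeta\mid\xi]=\xi$, the inequalities of Gibbs and Jensen give

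$$\mathcal H\le E[-\ln w^b_K(\xi)]\le E[-\ln w^b_K(\zeta)]+2bT\le\mathcal H_b+2bT. \tag{13}$$

The last step uses the monotonicity of the mean squared distance in $b$. It remains to bound $T$ in two ways.

First, let $\bar X(z)=\sum_kw_k(z)X_k\in\Omega$. Condition on all coordinates of $\zeta$ except the $j$-th. Each mesh interval contributes to $E[(\zeta_j-\xi_j)\bar X_j(\zeta)]$ the increment of $\bar X_j$ across that interval, multiplied by $h^2/6$. The increments telescope to at most $1$. Thus $T\le dh^2/6$, and $\mathcal H\le\mathcal H_b+bdh^2/3$.

Second, let $o$ be the centre of $\Omega$ and put $T_k=\langle\zeta-\xi,X_k-o\rangle$, so that $ET_K=T$. Hoeffding's lemma gives $E[e^{rT_k}\mid\xi]\le e^{r^2h^2d/32}$. As in [15],

$$E[rT_K+\ln W_K(\xi)\mid\xi]\le\ln\sum_kW_k(\xi)\,E[e^{rT_k}\mid\xi]\le r^2h^2d/32.$$

Taking $r=4b$ yields $2bT\le\mathcal H/2+b^2h^2d/4$. By (13), $\mathcal H\le2\mathcal H_b+b^2h^2d/2$. □

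**Theorem 1** (Exponential bounds). *For multilinear shape functions, any monotone weights and all $P,d\ge2$ and $c\ge1$,*

$$V\le Ce^{-\kappa\Gamma}.$$

*If the weights are given by (2) with $0\le\omega\le h$, and if $c\ge P^{1/d}$, then also $V\ge\kappa e^{-C\Gamma}$.*

**Proof:** *Upper bound.* Since $V\le1$ and $\Gamma\le m$, it may be assumed that $m\ge m_0$. Let $B$ and $B'$ be the neighbourhoods of $\zeta$ and $\zeta'$ from Proposition 5.

By (9), the number of sample points in each of them is binomial with mean at least $M/8$. By Chebyshev's inequality, each count falls below $M/16$ with probability at most $32/M$.

Suppose that neither count does, and that $B\cap B'$ contains no sample point. By monotonicity, $w_k(\zeta)\le16/M$ for $X_k\notin B$, and likewise for $B'$. The sum in (11) is then at most $32/M$.

The number $n$ of coordinates in which $\zeta$ and $\zeta'$ differ is binomial with parameters $d$ and $1/3$. Proposition 5 and (7) therefore give

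$$V\le\frac{96}M+CM\exp\left(-\kappa\min(d,\,dh^2\lambda\theta(\lambda))\right)\le\frac{96}M+CMe^{-\kappa_1\Gamma},$$

with an absolute constant $0<\kappa_1\le1/2$. Take $M=e^{\kappa_1\Gamma/2}$.

*Lower bound.* By Jensen's inequality, $V\ge e^{-\mathcal H}$, where $\mathcal H=EH(W(\xi))$ is now also averaged over the sample. It suffices to prove $\mathcal H\le C(1+\Gamma)$. Note that $\Gamma=mP^{2/d}h^2$ here.

Suppose that $m\ge m_0$ and $c^2\ge2C_1\lambda$, and take $b=2C_1\lambda$. Then

$$H(w^b(z))\le2\ln\sum_k\sqrt{w^b_k(z)}\le2R_{b/2}(z),$$

and the right side has bounded expectation by Proposition 3. Proposition 6 and (7) give $\mathcal H\le C+Cdh^2\lambda\theta(\lambda)\le C(1+\Gamma)$.

Otherwise $m<m_0$ or $c^2<2C_1P^{2/d}$, and in both cases $m\le C(1+\Gamma)$. Propositions 4 and 6, with $b=P^{2/d}$, give $\mathcal H\le11d$. Since also $\mathcal H\le\ln P$, it follows that $\mathcal H\le11m$. □

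### 3.3. The Critical Complexity

**Definition 4.** Let $\beta>0$ be the unique solution of $d\int_0^1I(\beta,a)\,da=\ln P$. The *critical complexity* is

$$c_{\rm cr}=\beta\left(\frac{4d}3\int_0^1v(\beta,a)\,da\right)^{1/2}.$$

By Proposition 1, $\beta\asymp\lambda$ and $v(\beta,a)\asymp1/(1+\beta)$. So (7) gives $c_{\rm cr}\asymp\sqrt m\,P^{1/d}$.

The constants can be computed in the two extreme regimes. As $\beta\to0$, uniformly in $a$,

$$v(\beta,a)\to\tfrac1{12},\qquad I(\beta,a)/\beta^2\to\tfrac1{360}+\tfrac16\left(a-\tfrac12\right)^2. \tag{14}$$

The last limit is half the variance of $(x-a)^2$ for $x$ uniform in $[0,1]$, and its integral over $a$ is $1/60$. As $\beta\to\infty$, the truncation of the Gaussian becomes negligible. Thus, boundedly and locally uniformly on $(0,1)$,

$$\beta\,v(\beta,a)\to\tfrac12,\qquad I(\beta,a)-\tfrac12\ln\frac\beta{\pi e}\to0. \tag{15}$$

Therefore

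$$c_{\rm cr}\sim\sqrt{\tfrac{20}3\ln P}\quad\text{if }\ \frac{\ln P}d\to0,\qquad c_{\rm cr}\sim\sqrt{\tfrac{2\pi e}3\,d}\;P^{1/d}\quad\text{if }\ \frac{\ln P}d\to\infty. \tag{16}$$

**Proposition 7** (Common nearest neighbour). *Let $m\to\infty$, and let $z,z'\in\Omega$ satisfy $\|z-z'\|_\infty=O(1/c_{\rm cr})$. Choose $t$ for $z$ by Proposition 3(i) with $M=\sqrt{2\pi}$. With $\nu=\nu_{t,z}$, put*

$$L(x)=-2t\langle z'-z,\,x-E_\nu x\rangle,\qquad\Delta^2=\operatorname{Var}_\nu L-\operatorname{Cov}_\nu(L,U/D)^2.$$

*Then $\Pr(k(z)=k(z'))-\tau(\Delta)\to0$.*

**Proof:** The coefficients of $L$ are $\alpha_j=-2t(z_j'-z_j)/\sqrt{1+t}$. They are $O(d^{-1/2})$ by (7). Pass to a subsequence on which Proposition 2 applies, so that $\Delta^2\to s^2=s_0^2-\varrho^2$.

Since $tS_{z'}$ differs from $U+L$ by a constant, $k(z)=k(z')$ exactly when one sample point minimises both $U$ and $U+L$.

Let $\Lambda_P$ be $P$ times the law of $(U,L)$ under Lebesgue measure. The first marginal of $e^{\eta l}\Lambda_P(du,dl)$ has density $\sqrt{2\pi}\,e^ug_\eta(u/D)$. This density is at most $C_\eta e^u$. Because $D\to\infty$, it tends to $e^ue^{\eta^2s^2/2}$.

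It follows that, for every $u_0$, the Laplace transform of $\Lambda_P$ restricted to $\{u\le u_0\}$ converges near the origin. This restriction thus converges weakly to the corresponding restriction of

$$\Lambda=e^u\,du\otimes N(0,s^2).$$

The bound with $\eta=-2$ also gives

$$\Lambda_P(u>u_0,\ u+l\le r)\le C\int_{u_0}^\infty e^ue^{2(r-u)}du=Ce^{2r-u_0}. \tag{17}$$

Let $\mathcal D(u,l)=\{(u',l'):u'<u\text{ or }u'+l'<u+l\}$. Its boundary is $\Lambda$-null. Weak convergence and (17) imply

$$\Lambda_P(\mathcal D(u,l))\to\Lambda(\mathcal D(u,l))=e^u\,E\max(1,e^{l-sG'}).$$

The convergence is locally uniform, since these functions are monotone in the two variables $u$ and $u+l$, and the limit is continuous.

Finally,

$$\Pr(k(z)=k(z'))=\int\left(1-\frac{\Lambda_P(\mathcal D(u,l))}P\right)^{P-1}\Lambda_P(du,dl).$$

The region $u>u_0$ contributes at most $\Pr(\min_kU(X_k)>u_0)$, which tends to $\exp(-e^{u_0})$. Taking the limit on $\{u\le u_0\}$ and then letting $u_0\to\infty$ gives $\int e^{-\Lambda(\mathcal D)}d\Lambda$. Integration in $u$ identifies this with $\tau(s)$. □

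**Theorem 2** (Limit law and optimal shape functions). *Use the weights (2) and multilinear shape functions. As $\min(P,d)\to\infty$,*

$$\sup_{c\ge1}\ \sup_{0\le\omega\le1/c}\ \left|V-\tau(c_{\rm cr}/c)\right|\to0.$$

*For any admissible shape functions, $V\ge\tau(c_{\rm cr}/c)-o(1)$, uniformly in $c$, in $\omega\le1/c$ and in the shape functions.*

**Proof:** It suffices to consider sequences along which $c_{\rm cr}/c\to s$ and $\beta\to\beta_\infty$, with both limits in $[0,\infty]$. If $s=\infty$, then $\Gamma\to\infty$ and $\tau(c_{\rm cr}/c)\to0$. The first claim then follows from Theorem 1, and the second is trivial.

Let $s<\infty$, and allow any admissible shape functions. Then $h\to0$, and (7) gives $\lambda h^2\le C/(d\theta(\lambda))\le C/m\to0$. Proposition 7 holds along arbitrary sequences, and hence uniformly over pairs of vertices of an element. Together with (10) and (11), it gives

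$$V=\Pr(k(\zeta)=k(\zeta'))+o(1)=E\,\tau(\Delta)+o(1), \tag{18}$$

where $t$, $\nu$, $L$ and $\Delta$ now correspond to the random pair $(\zeta,\zeta')$.

Let $Y$ be the one-dimensional variable of Definition 1 with parameters $(\beta,a)$, and put

$$f_1(a)=\frac{I(\beta,a)-d^{-1}\ln P}{\theta(\beta)^2},\qquad f_2(a)=\operatorname{Var}Y,\qquad f_3(a)=\operatorname{Cov}(Y,Y^2).$$

These functions are uniformly bounded by Proposition 1. They converge locally uniformly on $(0,1)$ to continuous limits. For $f_2$ and $f_3$ this follows from the explicit density of $Y$ and dominated convergence. For $f_1$ it follows from (14), from continuity or from (15), according to the value of $\beta_\infty$.

Since $h\to0$, the variables $f_i(\zeta_j)$, $f_i(\xi_j)$ and $f_i(\xi_j^-)$ consequently differ by $o(1)$ in $L^1$, uniformly in $j$.

The $\xi_j$ are independent and $\int_0^1f_1=0$. Thus $d^{-1}\sum_jf_1(\zeta_j)\to0$ in probability. By (7), this means $I(\beta,\zeta)=\ln P+o_p(m)$. On the other hand,

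$$I(t,\zeta)=\ln P-\ln(\sqrt{2\pi}D)=\ln P+O(\ln m).$$

Between $t$ and $\beta$, the derivative of $I$ with respect to $\ln t$ is $\asymp m$. Hence $t/\beta\to1$ in probability.

The Lipschitz property in Proposition 1 now gives

$$\operatorname{Var}_\nu L=\frac{4h^2\beta^2}{1+\beta}\sum_j\epsilon_j^2f_2(\zeta_j)+o_p(1),\qquad|\operatorname{Cov}_\nu(L,U/D)|\le\frac Cd\Big|\sum_j\epsilon_jf_3(\zeta_j)\Big|+o_p(1).$$

All these quantities are bounded, and the factor in front of the first sum is $O(1/d)$. By (12) and the independence of $\epsilon_j$ and $\xi_j^-$,

$$E\,\epsilon_j^2f_2(\zeta_j)=\tfrac13\int_0^1f_2+o(1),\qquad E\,\epsilon_jf_3(\zeta_j)=o(1).$$

As $f_2(a)=(1+\beta)v(\beta,a)$, Definition 4 yields $E\operatorname{Var}_\nu L\to s^2$.

For multilinear shape functions the summands are independent. So $\Delta\to s$ in probability, and (18) gives $V\to\tau(s)$.

For general admissible shape functions, $\Delta^2\le\operatorname{Var}_\nu L$. Since $\tau$ is a decreasing convex function of the square of its argument,

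$$E\,\tau(\Delta)\ge\tau\left(\sqrt{E\operatorname{Var}_\nu L}\right)\to\tau(s).\qquad\square$$

Take $\omega=h$ and $m\to\infty$. By (10) and Theorem 2, on the range

$$\sqrt\lambda\ll c\ll c_{\rm cr}$$

the noise factor tends to $1$ without the mesh and to $0$ with it. The ratio of the two endpoints is $\asymp(dm)^{1/4}$. For example, if $P\to\infty$ and $\ln P=o(d)$, the kernel average alone is asymptotically the nearest neighbour rule at every complexity. Its interpolant still removes the noise for all $c=o(\sqrt{\ln P})$.

### 3.4. Applications

#### 3.4.1. Full and Restricted Models

In [1], overfitting is assessed by comparing two predictions at each sample point. The *full* model uses all the data, while the *restricted* model omits that point.

**Theorem 3.** *Use the algorithm of [1], that is, multilinear shape functions and $\omega=h$. Suppose that $|f(x)-f(x')|\le\ell\|x-x'\|/\sqrt d$ and $c\ge P^{1/d}$. Then*

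$$E(\hat z(X_1)-y_1)^2\le(\ell^2+2\sigma^2)\,P\,(2.3/c)^d, \tag{19}$$

$$0\le E(\hat z(\xi)-f(\xi))^2-\sigma^2V\le9\ell^2P^{-2/d}. \tag{20}$$

*Let $\ell$ and $\sigma$ be fixed, $d\to\infty$, $P^{1/d}\to\infty$ and $c\ge3P^{1/d}$. Then the training error (19) tends to zero, and*

$$E(\hat z(\xi)-f(\xi))^2=\sigma^2\,\tau\!\left(\sqrt{\tfrac{2\pi e}3\,d}\ \frac{P^{1/d}}c\right)+o(1). \tag{21}$$

*This error tends to zero if and only if $c=o(\sqrt d\,P^{1/d})$.*

**Proof:** By Jensen's inequality,

$$(\hat z(X_1)-y_1)^2\le\sum_{k\ge2}W_k(X_1)(y_k-y_1)^2.$$

Its expectation is at most $(\ell^2+2\sigma^2)E[1-w_1(\zeta)]$, where $\zeta$ is drawn with probabilities $N_r(X_1)$. Moreover,

$$E[1-w_1(\zeta)]\le E\sum_{k\ge2}e^{c^2S_\zeta(X_1)-c^2S_\zeta(X_k)}\le P(\sqrt\pi/c)^d\,Ee^{c^2S_\zeta(X_1)}.$$

By (12), the last exponent is a sum of $d$ independent variables in $[0,1]$, each with mean $1/6$. By convexity, the last expectation is at most $(1+(e-1)/6)^d$. Since $\sqrt\pi\,(1+(e-1)/6)<2.3$, this proves (19).

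The difference in (20) equals $E\big(\sum_kW_k(\xi)(f(X_k)-f(\xi))\big)^2$. With $\zeta$ drawn from $\xi$, it is at most

$$\frac{2\ell^2}d\left(E\|\zeta-\xi\|^2+E\sum_kw_k(\zeta)S_\zeta(X_k)\right)\le2\ell^2\left(\frac{h^2}6+4P^{-2/d}\right).$$

This uses (12), Proposition 4 and the monotonicity in $b$, and it proves (20). Formula (21) follows from Theorem 2 and (16). The last claim holds because $\tau$ is positive and continuous on $[0,\infty)$ and vanishes at infinity. □

On a sample of $P+1$ points, the expected squared error of the restricted model is $\sigma^2$ plus (21). Under the assumptions of (21), the gap between the restricted and full errors therefore tends to $\sigma^2$ for $3P^{1/d}\le c\ll\sqrt d\,P^{1/d}$, although the model is consistent there. A large gap between the two models does not by itself show that prediction has deteriorated.

#### 3.4.2. Computational Cost

The noise reduction does not require all $2^d$ vertices. Round each coordinate of $x$ independently to an end of its mesh interval, with the probabilities of linear interpolation. Repeat this $n$ times, and average the kernel estimates at the vertices obtained.

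This standard Monte Carlo form of (3) costs $O(nPd)$ operations per prediction. Expanding the square as in (11) shows that its noise factor is at most $V+1/n$. The bounds (19) and (20) persist, with this noise factor in place of $V$, because after Jensen's inequality their proofs are linear in the weights.

## 4. Discussion

Firstly, the algorithm of [1] has two mechanisms for averaging noise, and they stop at different complexities. For uniform data in high dimension, the kernel has stopped averaging once $c\gg\sqrt\lambda$. The mesh continues until $c$ is of order $P^{1/d}\sqrt{\min(d,\ln P)}$. A single curve describes the second transition for polynomial, exponential and superexponential sample sizes.

Secondly, the multilinear elements chosen in [1] minimise the limiting noise factor among admissible shape functions. The choice of kernel matters much less, since Theorem 2 gives the same limit when it is replaced by the nearest neighbour rule.

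Finally, the results have limits. The design is uniform, and the constants in Theorem 1 have not been evaluated. No quantitative conclusion is therefore drawn for the data sets of [1], which have four and five variables. When $P^{1/d}$ stays bounded, Theorems 1 and 2 describe only the contribution of the noise, and the bias need not be small. The exact exponent in Theorem 1 and the critical complexity for data near a lower-dimensional set are left for future work.

## References

1. Navarro-González, F.J.; Villacampa, Y.; Cortés-Molina, M.; Ivorra, S. Numerical non-linear modelling algorithm using radial kernels on local mesh support. *Mathematics* **2020**, *8*, 1600.
2. Scott, D.W. Frequency polygons: Theory and application. *J. Am. Stat. Assoc.* **1985**, *80*, 348–354.
3. Cheng, M.-Y.; Peng, L. Simple and efficient improvements of multivariate local linear regression. *J. Multivar. Anal.* **2006**, *97*, 1501–1524.
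4. Gupta, M.R.; Gray, R.M.; Olshen, R.A. Nonparametric supervised learning by linear interpolation with maximum entropy. *IEEE Trans. Pattern Anal. Mach. Intell.* **2006**, *28*, 766–781.
5. Devroye, L.; Györfi, L.; Krzyżak, A. The Hilbert kernel regression estimate. *J. Multivar. Anal.* **1998**, *65*, 209–227.
6. Barzilai, D.; Kornowski, G.; Shamir, O. Beyond benign overfitting in Nadaraya–Watson interpolators. *arXiv* **2025**, arXiv:2502.07480.
7. Belkin, M.; Hsu, D.; Mitra, P. Overfitting or perfect fitting? Risk bounds for classification and regression rules that interpolate. *arXiv* **2018**, arXiv:1806.05161.
8. Xing, Y.; Song, Q.; Cheng, G. Predictive power of nearest neighbors algorithm under random perturbation. *arXiv* **2020**, arXiv:2002.05304.
9. Biroli, G.; Mézard, M. Kernel density estimators in large dimensions. *arXiv* **2024**, arXiv:2408.05807.
10. Gusakova, A.; Kabluchko, Z.; Thäle, C. Sectional Voronoi tessellations: Characterization and high-dimensional limits. *arXiv* **2023**, arXiv:2301.03297.
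11. Hüsler, J.; Reiss, R.-D. Maxima of normal random vectors: Between independence and complete dependence. *Stat. Probab. Lett.* **1989**, *7*, 283–286.
12. Dombry, C.; Ribatet, M.; Stoev, S. Probabilities of concurrent extremes. *arXiv* **2015**, arXiv:1503.05748.
13. Schoenberg, I.J. Metric spaces and completely monotone functions. *Ann. Math.* **1938**, *39*, 811–841.
14. Bahadur, R.R.; Ranga Rao, R. On deviations of the sample mean. *Ann. Math. Stat.* **1960**, *31*, 1015–1027.
15. Russo, D.; Zou, J. Controlling bias in adaptive data analysis using information theory. In Proceedings of the 19th International Conference on Artificial Intelligence and Statistics, Cádiz, Spain, 2016; pp. 1232–1240.
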